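\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\tP}{\widetilde{\mathbf{P}}}
\newcommand{\tE}{\widetilde{\mathbf{E}}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title[Loss Probabilities and the Number of Servers]{How Strongly the Loss Probability of an Underloaded $GI/GI/m/n$ Queue Can Depend on the Number of Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper compares the loss probability $p_{m,n}$ of the $GI/GI/m/n$ queue with the loss probability $p_{1,n}>0$ of the queue with one server of the same total capacity. The load is fixed and less than 1, $m\geq2$ is fixed, and $n\to\infty$. For exponential service the two probabilities are known to have the same order. We prove that for light-tailed service this is so if and only if Cram\'er's condition holds with a finite tilted mean. For arbitrary distributions with finite means we prove that $p_{m,n}\geq n^{-10m}p_{1,\lceil n/m\rceil}^{\,m}$ for large $n$, and that $\sum n^{-2}|\log(p_{m,n}/p_{1,n})|<\infty$. The last result is sharp. For every nondecreasing $w\geq0$ with $\sum n^{-2}w(n)<\infty$ there is a light-tailed mixture of exponential service distributions, arbitrarily close to a single exponential, such that $p_{m,n}\leq\e^{-w(n)}p_{1,n}$ for all large $n$.
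\end{abstract}
\maketitle

\section{\bf Introduction}
\noindent Losses in queues with several servers have been studied since Erlang, but once there is a waiting room and service is not exponential, exact formulae are rare. A common remedy is to replace the $m$ servers by one server that works $m$ times faster. The present paper determines how large the error of this replacement can be when the waiting room is large.

Customers $0,1,2,\ldots$ arrive at times $t_0=0$, $t_j=T_1+\dots+T_j$. The interarrival times are copies of a variable $T$ with distribution function $A$ and mean $1/\lambda$. The service requirements are copies of a variable $S$ with distribution function $B=1-\overline B$. All these variables are independent and strictly positive, and have finite means. There are $m$ servers, \emph{each of speed $1/m$}, and $n$ waiting places. Service is in order of arrival, the system starts empty, and departures precede a simultaneous arrival. Throughout the paper
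\begin{equation}\label{standing}
\varrho=\lambda\EE S<1,\qquad \PP\{S>T\}>0 .
\end{equation}
(Without the second condition nobody is ever lost.) Let $X_j$ be the number of customers that customer $j$ finds in the system. The loss probability is
\[
p_{m,n}=\limsup_{J\to\infty}\frac1J\sum_{j<J}\PP\{X_j=m+n\}.
\]
For an ergodic system this is the stationary loss probability. All our bounds hold for the lower limit as well, so ergodicity need not be assumed. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from $0$ and $\infty$.

For exponential service, Abramov \cite[relation (3.4)]{Abramov} showed that $p_{m,n}\sigma^{-n}$ has a finite positive limit, where $\sigma<1$ depends on the total capacity but not otherwise on $m$ (see also Choi et al \cite{Choi}). In particular,
\begin{equation}\label{same}
p_{m,n}\asymp p_{1,n}\qquad(n\to\infty).
\end{equation}
His theorem on asymptotic independence of $m$ in heavy traffic is derived from this analysis at fixed load. We ask how far \eqref{same} extends beyond exponential service, and what is left of it in general.

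Earlier work, mostly on the infinite waiting room, covers two kinds of service distribution. Geometric tails with a rate independent of $m$ were obtained for phase-type service by Takahashi \cite{Takahashi} and Neuts and Takahashi \cite{NT}, and under conditions of Cram\'er type by Sadowsky and Szpankowski \cite{SS}. For finite buffers see Baiocchi \cite{Baiocchi} and Miyazawa et al \cite{MSY}. For regular classes of heavy tails, Foss and Korshunov \cite{FK06}, \cite{FK12} showed that the tail of the delay depends strongly on $m$ and on the load. For light tails that violate Cram\'er's condition the single-server theory is classical (Pakes \cite{Pakes}, Veraverbeke \cite{Ver}). We know of no counterpart of it for several servers, and of no lower bound for $p_{m,n}$ in terms of single-server loss probabilities that is valid for all $B$.

The paper gives the following answers.

\smallskip
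$\bullet$ For nondecreasing $w\geq0$, the inequality $p_{m,n}\leq\e^{-w(n)}p_{1,n}$ can hold for all large $n$ exactly when $\sum w(n)/n^2<\infty$. Thus a factor $\exp(-n/\log^2n)$ occurs at every load $\varrho<1$, even for light-tailed and nearly exponential service. A factor $\exp(-n/\log n)$ occurs for no service distribution.

\smallskip
$\bullet$ For light-tailed service, \eqref{same} is equivalent to Cram\'er's condition with a finite tilted mean. No smoothness or regularity of the distributions is needed.

\smallskip
Several ideas are borrowed. Lemma \ref{upper} is the bound of Gamarnik and Goldberg \cite[Theorem 3]{GG}, restated at arrival epochs, and \eqref{block} is similar in spirit to their lower bound for Poisson input. The sufficiency of Cram\'er's condition uses exponential tilting, as in \cite{SS}, and the new part of the equivalence is the necessity. The weights in Section 7.3 follow the approach to convolution tails of Rudin \cite{Rudin} and Foss and Korshunov \cite{FK07}. The condition $\sum w(n)/n^2<\infty$ is known from the theory of nearly subadditive sequences (de Bruijn and Erd\H{o}s \cite{BE}, F\"uredi and Ruzsa \cite{FR}).

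Section 2 explains the results informally, and Section 3 states them. Section 4 derives the basic bounds, which are used in Sections 5, 6 and 7 to prove the first three theorems. Section 8 proves the fourth theorem and applies it to inverse Gaussian service. The standard facts that we quote are listed in the Appendix.

\section{\bf Some heuristic arguments}
\noindent Nothing in this section is used in the proofs.

Regard each server as responsible for a share $1/m$ of the input. The waiting room fills up when every server falls $n/m$ customers behind its share. Up to a change of the time unit, one server with its share is the single-server system. This suggests
\begin{equation}\label{heur}
p_{m,n}\gtrsim (p_{1,n/m})^m ,
\end{equation}
with approximate equality when the cheapest overflow involves all servers alike.

Write $p_{1,n}=\sigma^n\e^{-h(n)}$ with $h(n)=o(n)$. Equality in \eqref{heur} gives
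\[
\log\frac{p_{1,n}}{p_{m,n}}\approx mh(n/m)-h(n)=n\Big[\frac{h(n/m)}{n/m}-\frac{h(n)}{n}\Big].
\]
For exponential service $h$ is bounded, and we recover \eqref{same}. So the number of servers is invisible there only because $(\sigma^{n/m})^m=\sigma^n$, and a correction to geometric decay should reveal it. On the other hand, the terms in square brackets telescope along $n=m,m^2,m^3,\ldots$, so their sum is finite. This limits the size of the effect and leads to the series $\sum w(n)/n^2$.

\section{\bf Formulation of the main results}
\noindent The first theorem needs no assumption other than \eqref{standing}.

\begin{thm}\label{t1}
Let $m\geq2$. For all sufficiently large $n$,
\begin{equation}\label{sandwich}
n^{-10m}\,p_{1,\lceil n/m\rceil}^{\,m}\leq p_{m,n}\leq n^{10m}\,p_{1,n}.
\end{equation}
Moreover,
\begin{equation}\label{series}
\sum_{n=1}^\infty\frac1{n^2}\Big|\log\frac{p_{m,n}}{p_{1,n}}\Big|<\infty .
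\end{equation}
\end{thm}

We have not tried to optimize the powers of $n$ in \eqref{sandwich}. Relation \eqref{series} is best possible in the following sense.

\begin{thm}\label{t2}
Fix $A$, $\varrho\in(0,1)$, $\varepsilon_0>0$ and a nondecreasing function $w\colon[0,\infty)\to[0,\infty)$ with $\sum w(n)/n^2<\infty$. There is a mixture $B$ of exponential distributions, with mean $\varrho/\lambda$, with a finite exponential moment, and with one component of weight at least $1-\varepsilon_0$, such that for every $m\geq2$
\[
p_{m,n}\leq \e^{-w(n)}p_{1,n}\quad\text{for all sufficiently large }n .
\]
\end{thm}

Put $\alpha(\theta)=\EE\e^{-\theta T}$ and $\beta(\theta)=\EE\e^{\theta S}$. Call $B$ \emph{light-tailed} if $\beta(\theta)<\infty$ for some $\theta>0$. In that case let
\begin{equation}\label{gamma}
\gamma=\sup\{\theta>0:\alpha(\theta)\beta(\theta)\leq1\},\qquad\sigma=\alpha(\gamma).
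\end{equation}
The function $\alpha\beta$ is convex. By \eqref{standing} we have $0<\gamma<\infty$, $\alpha\beta<1$ on $(0,\gamma)$, and $\sigma\beta(\gamma)\leq1$. Cram\'er's condition with a finite tilted mean is
\begin{equation}\label{C}
\sigma\beta(\gamma)=1\quad\text{and}\quad\EE S\e^{\gamma S}<\infty .
\end{equation}
It holds for exponential service, and $\sigma$ is then the root used in \cite{Abramov}.

\begin{thm}\label{t3}
Let $B$ be light-tailed. If \eqref{C} holds, then $p_{m,n}\asymp\sigma^n$ for every $m\geq1$. If \eqref{C} fails, then for every $m\geq2$
\[
\liminf_{n\to\infty}\frac{p_{m,n}}{p_{1,n}}=0 .
\]
\end{thm}

For regular tails the order of the loss probability can be found.

\begin{thm}\label{t4}
Suppose that $\overline B(x)\asymp x^{-\kappa}\e^{-\gamma x}$ as $x\to\infty$, where $\kappa>1$, $\gamma>0$ and $\alpha(\gamma)\beta(\gamma)<1$. Then, with $\sigma=\alpha(\gamma)$, for every $m\geq1$
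\[
p_{m,n}\asymp n^{-m\kappa}\sigma^n .
\]
\end{thm}

Here $p_{m,n}\asymp p_{1,\lceil n/m\rceil}^{\,m}$, and each additional server reduces the losses by a factor of order $n^{\kappa}$, although the total capacity stays the same.

\section{\bf Derivation of the bounds for the loss probability}
\noindent In this section $m\geq1$. The letters $c$ and $C$ denote positive constants, which may change from line to line and may depend on $A$, $B$ and $m$, but not on $n$.

The service discipline does not look at the requirements. We may therefore attach a requirement to every customer, lost or not. Alternatively, we may let each server read the next entry of its own list of independent copies of $S$ whenever it begins a service. The law of $(X_j)$ is the same, and we use both constructions.

Let $s_k=S_1+\dots+S_k$ be the partial sums of independent copies of $S$, with $s_0=0$. Let $S^*$ have density $\overline B(x)/\EE S$, let $R=S_1^*+\dots+S_m^*$ be a sum of independent copies of $S^*$, and let $W$ be distributed as $\sup_{k\geq0}(s_k-t_k)$. In formulae, $(s_k)$, $(t_k)$, $S^*$, $R$ and $W$ are independent.

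Let $N_1,\ldots,N_m$ be independent stationary renewal counting processes with interval distribution $B$, independent of the arrivals. Their initial intervals are copies of $S^*$. Put $D(t)=\sum_iN_i(t/m)$, and for $0<z<1$ put
\begin{equation}\label{g}
g_z(x)=\EE z^{N_1(x)}=(1-z)\sum_{k=0}^\infty z^k\,\PP\{S^*+s_k>x\}.
\end{equation}

\begin{lem}\label{upper}
For all $j$, $n$ and $r\geq1$,
\begin{align}
\PP\{X_j\geq m+r\}&\leq\PP\{D(t_{r+k})=k\text{ for some }k\geq0\}\label{U1}\\
&\leq\PP\{R+s_k>t_{r+k}\text{ for some }k\geq0\}\label{U2}\\
&=\PP\{R+W>t_r\}.\label{U3}
\end{align}
With $r=n\geq1$ these are bounds for $p_{m,n}$, and
\begin{equation}\label{U4}
p_{m,n}\leq\sum_{k=0}^\infty z^{-k}\,\EE\big[g_z(t_{n+k}/m)^m\big].
\end{equation}
\end{lem}

\begin{proof}
Consider an auxiliary system with an infinite waiting room. At each jump of $N_i(t/m)$, server $i$ takes the first waiting customer, or an artificial customer if nobody waits, and serves him until the next jump. The initial intervals also belong to artificial customers. Almost surely no two jumps or arrivals coincide. Each real customer receives a fresh renewal interval, so the real requirements are independent copies of $S$, independent of the arrivals.

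Use the same requirements in the $GI/GI/m/n$ system. It arises from the auxiliary system by deleting the artificial and the lost customers. By Fact A1, $X_j\leq m+Q_j$, where $Q_j$ is the number that customer $j$ finds waiting in the auxiliary system. We have $Q_0=0$ and $Q_{j+1}=(Q_j+1-D(t_{j+1})+D(t_j))^+$, so
\[
Q_j=\max_{0\leq l\leq j}\,[\,l-D(t_j)+D(t_{j-l})\,].
\]
Stationary renewal processes are reversible. Hence $Q_j$ is distributed as $\max_{l\leq j}[l-D(t_l)]$. The sequence $l-D(t_l)$ starts at 0 and rises by at most 1 in a step, so it cannot pass $r$ without visiting it. This gives \eqref{U1}.

List the noninitial intervals of $N_1,\ldots,N_m$ in the order in which they begin. They are independent copies of $S$, independent of the initial intervals. If $D(t)=k$, then the initial intervals and the first $k$ listed ones take each of the $m$ processes beyond $t/m$. Thus $R+s_k>t$, which gives \eqref{U2}. Writing $t_{r+k}=t_r+(t_{r+k}-t_r)$ gives \eqref{U3}. Finally, \eqref{U4} follows from \eqref{U1} and $\PP\{D(t)=k\}\leq z^{-k}\EE z^{D(t)}$.
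\end{proof}

The next lemma is the source of the $m$th power in \eqref{sandwich}.

\begin{lem}\label{lower}
Let $0\leq n'\leq mn$. For all $k\geq1$ and $t>0$,
\begin{equation}\label{block}
p_{m,n'}\geq\frac{\big[\PP\{s_k>t\}\,\PP\{t_{k+n}\leq t\}\big]^m}{m(k+n)+1}.
\end{equation}
For all sufficiently large $n$ we also have
\begin{equation}\label{long}
p_{m,n'}\geq c\,n^{-1}\big(\EE[S;S>n^2]\big)^m .
\end{equation}
\end{lem}

\begin{proof}
Put $M=m(k+n)$ and fix $j$. Consider the event that $t_{j+M}-t_j\leq mt$ and that, when customer $j$ arrives, the next $k$ entries of every server's list add up to more than $t$. Its probability is at least the numerator in \eqref{block}. On this event at most $mk$ of the customers $j,\ldots,j+M$ begin service by time $t_{j+M}$, and at most $mn$ of them are then waiting. So one of these $M+1$ customers is lost. Averaging over $j$ gives \eqref{block}.

For \eqref{long}, attach the requirements to the customers. Fix $j\geq L>n'$. For $n'<l\leq L$, call customer $j-l$ \emph{long} if his requirement exceeds $2l/(m\lambda)$. This has probability $\pi_l=\overline B(2l/(m\lambda))$ and is independent of whether he is lost. Note that $\sum_{l\geq1}\pi_l\leq m$. Let $F_L$ be the event that at least $m$ customers are long and that $t_j-t_{j-l}\leq2l/\lambda$ for all $l\leq L$.

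Suppose that $F_L$ occurs and no long customer is lost. Then $m$ long customers are present throughout $[t_{j-n'},t_j]$. None of the customers $j-n',\ldots,j$ can begin service in this interval, so one of them is lost. Therefore
\[
\PP(F_L)\leq\sum_{l=n'+1}^L\pi_l\,\PP\{j-l\text{ is lost}\}+\sum_{l=0}^{n'}\PP\{j-l\text{ is lost}\},
\]
and averaging over $j$ gives $\PP(F_L)\leq(m+n'+1)p_{m,n'}$.

Since $\pi_l$ is nonincreasing, its sum over the indices $l>n'$ in any one residue class modulo $m$ is at least
\[
\varepsilon=\frac1m\sum_{l\geq mn+m}\pi_l\geq\EE\Big(\frac{\lambda S}{2}-n-1\Big)^+\geq\frac\lambda4\,\EE[S;S>n^2],
\]
where the last step holds for large $n$. Also $\varepsilon\leq1$. Ask for one long customer in each class and apply Fact A2 to the arrivals. This gives
$\liminf_{L\to\infty}\PP(F_L)\geq\frac12(1-\e^{-\varepsilon})^m\geq\frac12(\varepsilon/2)^m$, and \eqref{long} follows.
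\end{proof}

To avoid losing powers of $n$ we count excursions. Let $\tau_j$ be the first lost customer with index at least $j$. For positive integers $K$ and $d$ put
\[
G_j(K,d)=\{X_j<K,\ \tau_j<\infty,\ X_i\geq K\text{ for all }j+d\leq i\leq\tau_j\}.
\]
By \eqref{U3} we can fix $K_0$ such that $\PP\{X_j<K_0\}\geq1/2$ for all $j$ and $n$.

\begin{lem}\label{exc}
We have $p_{m,n}\geq d^{-1}\inf_j\PP(G_j(K,d))$. In particular,
\begin{equation}\label{giant}
p_{m,n}\geq c\,\EE\big[\,\overline B(t_{m+n}/m)^m\big].
\end{equation}
\end{lem}

\begin{proof}
If $G_j$ and $G_i$ occur with $j<i$ and $\tau_j=\tau_i$, then $i<j+d$. So the number of $j<J$ for which $G_j$ occurs is at most $d(L_J+1)$, where $L_J$ counts the losses among the first $J$ customers. This proves the first claim.

Now suppose that $X_j<K_0$ and that each of the customers $j,\ldots,j+m-1$ has a requirement greater than $(t_{j+m+n}-t_j)/m$. These two events are independent. For $j\leq i\leq\min(\tau_j,j+m+n)$, all the customers $j,\ldots,i-1$ are present at $t_i$, so $X_i\geq i-j$. Hence $\tau_j\leq j+m+n$, and $G_j(K_0,K_0)$ occurs. This gives \eqref{giant}.
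\end{proof}

Finally we introduce tilted arrivals. Given any $\gamma>0$ and $\sigma=\alpha(\gamma)$, let the $T_i$ be independent under $\tP$ with law $\sigma^{-1}\e^{-\gamma x}\mathrm dA(x)$. Put $a=\tE T/2$. Then, for $f\geq0$,
\begin{equation}\label{tilt}
\EE\big[\e^{-\gamma t_l}f(t_l)\big]=\sigma^l\,\tE f(t_l),\qquad\tP\{t_n<an\}\leq\e^{-cn}.
\end{equation}
Suppose that $g_z(x)\leq C\e^{-\gamma x}f(x)$ for some $z\in(\sigma,1)$ and some nonincreasing $f$. Then \eqref{U4} gives
\begin{equation}\label{U5}
p_{m,n}\leq C\sum_{k\geq0}z^{-k}\sigma^{n+k}\,\tE\big[f(t_{n+k}/m)^m\big]\leq C\sigma^n\,\tE\big[f(t_n/m)^m\big].
\end{equation}

\section{\bf The proof of Theorem \ref{t1}}
\noindent By \eqref{standing} there are $x_1<x_2$ with $\PP\{T\leq x_1\}>0$ and $\PP\{S\geq x_2\}>0$. Take an integer $k_0$ with $k_0x_2>(k_0+1)x_1$. Then
\begin{equation}\label{crude}
\PP\{s_{k_0n}>t_{k_0n+n}\}\geq\e^{-Cn},\qquad n\geq1 .
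\end{equation}
Also, \eqref{block} with $k=k_0n$ and $t=(k_0+1)nx_1$ shows that all the loss probabilities are positive. Put
\[
\phi_n=\max_{1\leq k\leq2n^4}\PP\{s_k>t_{k+n}\},\qquad\Phi_n=\max\big(\phi_n,\ \EE[S;S>n^2]\big).
\]
These numbers do not depend on $m$. We show that for every $m\geq1$ and all large $n$,
\begin{align}
p_{m,n'}&\geq c\,n^{-m-4}\,\Phi_n^m\qquad(n'\leq mn),\label{Phi1}\\
p_{m,n}&\leq C\,n^{2m+4}\,\Phi_n .\label{Phi2}
\end{align}

To prove \eqref{Phi1}, let $k$ attain the maximum in $\phi_n$. Put $F(t)=\PP\{t_{k+n}\leq t\}$ and $\chi=\sup_t\PP\{s_k>t\}F(t)$. The variable $F(t_{k+n})$ is stochastically at least as large as a uniform variable on $(0,1)$, so
\[
\phi_n\leq\EE\min\Big(1,\frac{\chi}{F(t_{k+n})}\Big)\leq\chi\Big(1+\log\frac1\chi\Big)\leq2\sqrt\chi .
\]
By \eqref{crude} and the last bound, $\log(1/\chi)\leq Cn$. The middle bound then gives $\chi\geq c\phi_n/n$. Now \eqref{Phi1} follows from Lemma \ref{lower}.

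To prove \eqref{Phi2}, put $x=n^2$. By \eqref{U2},
\begin{align*}
p_{m,n}\leq{}&m\PP\{S^*>x\}+\sum_{k=0}^{n^4}\PP\{R+s_k>t_{k+n},\ \max_iS_i^*\leq x\}\\
&+\PP\{mx+s_k>t_k\text{ for some }k>n^4\}.
\end{align*}
The first term equals $m\EE(S-x)^+/\EE S$ and is at most $C\Phi_n$.

If $x\geq\EE S$, then $\PP\{y<S^*\leq x\}\leq(x/\EE S)\PP\{S>y\}$ for every real $y$. Apply this to $S_1^*,\ldots,S_m^*$ in turn. The $k$th summand is then at most $Cx^m\PP\{s_{k+m}>t_{k+n}\}$. With $k'=k+m+k_0m\leq2n^4$ we have
\[
\PP\{s_{k+m}>t_{k+n}\}\,\PP\{s_{k_0m}>t_{k_0m+m}\}\leq\PP\{s_{k'}>t_{k'+n}\}\leq\Phi_n .
\]
The second factor on the left is a positive constant. So the sum is at most $Cn^{2m+4}\Phi_n$.

For the last term put $\delta=(\EE T-\EE S)/4$. If $n$ is large, $k>n^4$ and $mx+s_k>t_k$, then one of the following holds:
\[
t_k<(\EE T-\delta)k,\qquad\sum_{i\leq k}S_i\mathbf 1_{\{S_i\leq x\}}>(\EE S+\delta)k,\qquad\sum_{i\leq k}S_i\mathbf 1_{\{S_i>x\}}>\delta k .
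\]
The first event has probability at most $\e^{-ck}$. The second has probability at most $\e^{-ck/x}$ by Bernstein's inequality, because its summands lie in $[0,x]$ and have variance at most $x\EE S$. Summing over $k>n^4$ gives $O(n^2\e^{-cn^2})$, which is $o(\Phi_n)$ by \eqref{crude}. By Fact A2, the third event occurs for some $k$ with probability at most $\EE[S;S>x]/\delta$. This proves \eqref{Phi2}.

For one server, \eqref{Phi1} and \eqref{Phi2} read $cn^{-5}\Phi_n\leq p_{1,n}\leq Cn^6\Phi_n$. Hence
\[
c\,n^{-7m-4}\,p_{1,\lceil n/m\rceil}^{\,m}\leq p_{m,n}\leq Cn^{2m+9}\,p_{1,n},
\]
which implies \eqref{sandwich} for $m\geq2$.

Now put $\ell_n=-\log p_{1,n}\geq0$ and $d_n=\log(p_{1,n}/p_{m,n})$. For large $n$, the two sides of \eqref{sandwich} give
\begin{equation}\label{dn}
|d_n|\leq d_n+20m\log n\leq m\ell_{\lceil n/m\rceil}-\ell_n+30m\log n .
\end{equation}
For $k\geq2$ the sum of $1/(n(n-1))$ over the $n$ with $\lceil n/m\rceil=k$ is exactly $1/(mk(k-1))$. Therefore, for all $M\geq m$,
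\begin{align*}
\sum_{n=m+1}^{mM}\frac{m\ell_{\lceil n/m\rceil}-\ell_n}{n(n-1)}&=\sum_{k=2}^M\frac{\ell_k}{k(k-1)}-\sum_{n=m+1}^{mM}\frac{\ell_n}{n(n-1)}\\
&\leq\sum_{k=2}^m\frac{\ell_k}{k(k-1)} .
\end{align*}
Together with \eqref{dn} this proves \eqref{series}.

\section{\bf The proof of Theorem \ref{t2}}
\noindent Put $b=\varrho/\lambda$. Since $\alpha(\theta)=1-\theta/\lambda+o(\theta)$ as $\theta\downarrow0$, there is $\gamma>0$ with $\sigma=\alpha(\gamma)<1-\gamma b$. Choose $z$ and $\eta>0$ such that
\[
\sigma<z<1-(\gamma+\eta)b .
\]
Let $a$ be as in \eqref{tilt}, and put $v(y)=\sqrt y+4w(4y/a)$. By the assumption on $w$, we have $w(n)=o(n)$ and $\int_{y_0}^\infty v(y)y^{-2}\mathrm dy\leq\eta$ for some $y_0\geq1$. Define
\[
h(x)=\int_{y_0}^\infty\big(1-\e^{-x/y}\big)v(y)\frac{\mathrm dy}{y}.
\]
This function is increasing and concave, with $h(0)=0$, $h'\leq\eta$ and $h(x)=o(x)$. For $m\geq2$ and $x\geq4y_0$,
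\begin{equation}\label{gap}
\begin{split}
mh(x/m)-h(x)&\geq2h(x/2)-h(x)\\
&=\int_{y_0}^\infty\big(1-\e^{-x/(2y)}\big)^2v(y)\frac{\mathrm dy}y\geq\frac{v(x/4)}4 .
\end{split}
\end{equation}
In the last step we kept only $x/4\leq y\leq x/2$ and used $(1-\e^{-1})^2\log2>1/4$.

Put $\Psi(x)=\e^{\gamma x+h(x)}$, so that $\Psi(x+y)\leq\Psi(x)\Psi(y)$. For small $\varepsilon\in(0,\varepsilon_0)$ define
\[
\overline B(x)=(1-\varepsilon)\e^{-x/b_\varepsilon}+\frac{\varepsilon}{(1+x)^2\Psi(x)},
\]
where $b_\varepsilon$ is chosen to make the mean equal to $b$. Then $b_\varepsilon\to b$ as $\varepsilon\to0$, and $B$ is light-tailed. Since $h'$ is completely monotone, so are $\e^{-h}$ and $\overline B$. By Bernstein's theorem $B$ is a mixture of exponential distributions \cite[Section XIII.4]{Feller}.

Using $\Psi'\leq(\gamma+\eta)\Psi$ we obtain, for $\varepsilon$ small enough,
\[
\EE\Psi(S)\leq\frac{1-\varepsilon}{1-(\gamma+\eta)b_\varepsilon}+\varepsilon(1+\gamma+\eta)<\frac1z .
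\]
Fix such an $\varepsilon$. We also have $\EE\Psi(S^*)=b^{-1}\int_0^\infty\Psi\overline B\,\mathrm dx<\infty$. Markov's inequality in \eqref{g} now gives
\[
g_z(x)\leq\frac{\EE\Psi(S^*)}{\Psi(x)}\sum_{k\geq0}\big(z\EE\Psi(S)\big)^k\leq C\e^{-\gamma x-h(x)}.
\]
By \eqref{U5}, \eqref{gap} and \eqref{tilt}, for large $n$,
\[
p_{m,n}\leq C\sigma^n\Big(\e^{-v(an/4)/4}\,\tE\e^{-h(t_n)}+\e^{-cn}\Big).
\]
On the other hand, \eqref{giant} for one server gives
\[
p_{1,n}\geq c\,\sigma^{n}\,\tE\big[(1+t_{n+1})^{-2}\e^{-h(t_{n+1})}\big]\geq c\,n^{-2}\sigma^n\,\tE\e^{-h(t_n)} .
\]
The second step uses the positive correlation of two decreasing functions of $t_{n+1}$, Jensen's inequality, and the subadditivity of $h$. By Jensen's inequality again, $\tE\e^{-h(t_n)}\geq\e^{-h(2an)}=\e^{-o(n)}$. Therefore
\[
\frac{p_{m,n}}{p_{1,n}}\leq Cn^2\Big(\e^{-w(n)-\sqrt{an}/8}+\e^{-cn+o(n)}\Big)=o\big(\e^{-w(n)}\big),
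\]
and the theorem follows.

\section{\bf The proof of Theorem \ref{t3}}
\noindent Let $\gamma$ and $\sigma$ be given by \eqref{gamma}. Note that $\EE\e^{\gamma S^*}=(\beta(\gamma)-1)/(\gamma\EE S)$ is finite. If $\sigma\beta(\gamma)=1$, we extend $\tP$ by giving the requirements the law $\sigma\e^{\gamma x}\mathrm dB(x)$. Then $\tE S-\tE T$ is the left derivative of $\alpha\beta$ at $\gamma$, so $\tE T<\tE S\leq\infty$. There are three cases.

\subsection{Condition (\ref{C}) holds}
By \eqref{U3} and Fact A4, $p_{m,n}\leq\EE\e^{\gamma(R-t_n)}=C\sigma^n$.

For the lower bound, condition on the history up to the arrival of customer $j$, including the requirements of the services already begun. Suppose that $X_j<K_0$. Renumber so that $j=0$ and $t_j=0$, and write $\tau=\tau_0$. Call a service \emph{new} if it has not yet begun. Under $\tP$ we tilt the future interarrival times and the servers' lists of new requirements. All constants below are independent of the history. By Lemma \ref{exc} it suffices to find $d$ with $\PP(G_0(K_0,d))\geq c\sigma^n$.

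Let $M_i(x)$ be the number of nonempty partial sums of the $i$th list that do not exceed $x$. For $l\leq\tau$,
\[
X_l-X_0\geq\xi_l:=l-m-\sum_{i=1}^mM_i(t_l/m).
\]
Choose $b$ and $\delta>0$ with $\tE T<b<(1-\delta)\tE S$. By Chernoff's bound, the events $\{t_l>bl\}$ and $\{M_i(bl/m)>(1-\delta)l/m\}$ have exponentially small probabilities under $\tP$. (For the first we use $\tE\e^{\gamma T}<\infty$. The second is a lower deviation of a sum of positive variables.) Thus
\[
\tP\{\xi_l<\delta l-m\}\leq C\e^{-cl}.
\]
It follows that $\tP\{\tau<\infty\}=1$, and that $\tP(G_0(K_0,d))\geq3/4$ for some $d$ independent of $n$. The same estimate, applied from the first visit to a level $x$, gives
\begin{equation}\label{green}
\tE\,\#\{l<\tau:X_l=x\}\leq\sum_{l\geq0}\tP\{\xi_l\leq0\}\leq C\quad\text{for every }x .
\end{equation}

Let $\zeta$ be the total unfinished requirement of the new services in progress at $t_\tau$. If $\zeta>mL$, one of these services has requirement $S>L$. It began between the arrivals of customers $l$ and $l+1$ for some $l<\tau$. If $X_l=m+n-y$, then $y\geq1$ and $\tau\geq l+y$, so $mS\geq t_{l+y}-t_{l+1}$.

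The $k$th unused entry of a list is read between these two arrivals only if the preceding $k-1$ unused entries add up to at most $T_{l+1}/m$. That event is independent of the $k$th entry and of $T_{l+2},T_{l+3},\ldots$. Its probabilities, summed over $k$ and over the servers, give $m\tE[1+M_1(T/m)]<\infty$. Hence, by \eqref{green} and Fact A3(a),
\[
\tP\{\zeta>mL\}\leq C\sum_{y\geq1}\tP\{S>L,\ mS\geq t_{y-1}\}\leq C\,\tE[1+S;S>L].
\]
Since $\tE S<\infty$, we can fix $L$ so that this is at most $1/4$.

Let $\nu$ be the number of new services begun by $t_\tau$, and let $\Sigma$ be their total requirement. All but at most $n$ of the customers $0,\ldots,\tau-1$ have begun service, so $\tau-\nu\leq n$. The total capacity is 1, so $\Sigma\leq t_\tau+\zeta$. The likelihood ratio of the variables used up to $t_\tau$ is therefore
\[
\frac{\mathrm d\PP}{\mathrm d\tP}=\sigma^{\tau-\nu}\e^{\gamma(t_\tau-\Sigma)}\geq\sigma^n\e^{-\gamma\zeta}.
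\]
Consequently $\PP(G_0(K_0,d))\geq\frac12\e^{-\gamma mL}\sigma^n$, as required.

\subsection{The case $\sigma\beta(\gamma)=1$, $\tE S=\infty$}
Let $m\geq2$, and put $U(x)=\sum_{k\geq0}\tP\{s_k\leq x\}$. This function is subadditive and tends to infinity. It suffices to prove that, as $M\to\infty$,
\begin{equation}\label{null}
\sum_{n=0}^M\sigma^{-n}p_{m,n}=o(U(M)),\qquad\sum_{n=0}^M\sigma^{-n}p_{1,n}\geq cU(M).
\end{equation}

Put $u(x)=\e^{\gamma x}g_\sigma(x)$, and $f(y)=\e^{\gamma y}\PP\{S^*>y\}$ for all real $y$. By \eqref{g},
\[
u(x)=(1-\sigma)\int_{[0,\infty)}f(x-y)\,\mathrm dU(y).
\]
The function $f$ is integrable and $\e^{-\gamma y}f(y)$ is nonincreasing, so $\sum_{i\in\mathbb Z}\sup_{[i,i+1]}f<\infty$. By Fact A3(a,c) and dominated convergence, $u$ is bounded and $u(x)\to0$. Moreover,
\[
\int_0^xu(y)\,\mathrm dy\leq CU(x)+C\int_{(x,\infty)}\e^{-\gamma(y-x)}\mathrm dU(y)\leq CU(x).
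\]
Since $m\geq2$, it follows that $\int_0^xu^m\,\mathrm dy=o(U(x))$.

By \eqref{U1},
\begin{equation}\label{split}
\sum_{n=1}^M\sigma^{-n}p_{m,n}\leq\sum_{l\geq1}\EE\big[\sigma^{D(t_l)-l};\ 1\leq l-D(t_l)\leq M\big].
\end{equation}
Choose $0<\theta<\theta'<\gamma$ with $\alpha(\theta)\beta(\theta')<1$. By the argument for \eqref{U2}, the part of the right side of \eqref{split} where $t_l>x$ is at most
\[
\sigma^{-M}\sum_l\PP\{R+s_l>t_l>x\}\leq\sigma^{-M}\e^{-(\theta'-\theta)x}\sum_l\EE\e^{\theta'(R+s_l)-\theta t_l}.
\]
This is bounded if we take $x=C_1M$ with $C_1$ large. By \eqref{tilt}, the remaining part is at most
\[
\sum_l\tE\big[u(t_l/m)^m;\ t_l\leq x\big]\leq C\sum_{0\leq i\leq x}\ \sup_{[i,i+1]}u^m\leq C+C\int_0^xu^m\,\mathrm dy .
\]
Here we used Fact A3(a) and the monotonicity of $\e^{-\gamma y}u(y)$. Since $U(C_1M)\leq CU(M)$, the first half of \eqref{null} follows.

Now consider one server. By Facts A1 and A4, $\PP\{X_j=0\}\geq\PP\{W=0\}>0$. Lemma \ref{exc} therefore gives $p_{1,n}\geq c\,\PP(G_0(1,1))$. Let $S_k$ be the requirement of customer $k-1$, and put $Z_k=s_k-t_k$. By Fact A3(b), fix $L$ so that for every $y>0$ the sequence $(t_n)_{n\geq0}$ visits $[y-L,y)$ with $\tP$-probability at least $3/4$. For $k\geq1$ let
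\[
E_{k,n}=\{Z_1>0,\ldots,Z_k>0,\ 0<s_k-t_{k+n}\leq L\}.
\]
On $E_{k,n}$, with an infinite waiting room, customer $k+n$ would arrive during the first busy period and find at least $n+1$ customers. The finite and the infinite system agree until the first loss, so $E_{k,n}\subset G_0(1,1)$.

For fixed $n$, the sequence $s_k-t_{k+n}$ is a random walk with the same step distribution as $Z_k$. Stop it at the first $k$ for which $E_{k,n}$ occurs. By the strong Markov property,
\[
\sum_k\PP(E_{k,n})\leq\PP\Big(\bigcup_kE_{k,n}\Big)\sum_{i\geq0}\PP\{|Z_i|<L\}.
\]
The last series converges, since $\EE\e^{\gamma Z_1/2}<1$. Also $\PP(E_{k,n})\geq\e^{-\gamma L}\sigma^n\tP(E_{k,n})$. Hence
\[
\sigma^{-n}p_{1,n}\geq c\sum_{k\geq1}\tP(E_{k,n}).
\]
Let $M$ be so large that $\tP\{t_M<aM\}\leq1/4$. Given $Z_1,\ldots,Z_k$, all positive and with $Z_k\leq aM$, the $\tP$-probability that $E_{k,n}$ occurs for some $n\leq M$ is at least $1/2$. By Fact A4, and since $Z_k\leq s_k$,
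\begin{align*}
\sum_{n=0}^M\sigma^{-n}p_{1,n}&\geq c\sum_{k\geq1}\tP\{Z_1>0,\ldots,Z_k>0,\ Z_k\leq aM\}\\
&\geq c\,\tE\min\{k:Z_k>aM\}-C\ \geq\ c\,U(aM)-C .
\end{align*}
This proves the second half of \eqref{null}.

\subsection{The case $\sigma\beta(\gamma)<1$}
Now $\beta(\theta)=\infty$ for every $\theta>\gamma$, since otherwise continuity would contradict \eqref{gamma}. Fix $z$ and $b$ with $\sigma<z<1$ and $\beta(\gamma)<b<1/z$. Let $V=S^*+s_J$, where $J$ is independent of the rest and $\PP\{J=k\}=(1-z)z^k$. Then $g_z(x)=\PP\{V>x\}$ and $\EE\e^{\gamma V}<\infty$. Let $Y=m\min(V_1,\ldots,V_m)$, with independent copies $V_i$ of $V$. Since $Y\leq V_1+\dots+V_m$, also $\EE\e^{\gamma Y}<\infty$.

Suppose that $m\geq2$ and that $p_{m,n}\geq cp_{1,n}$ for all $n$. By \eqref{giant} and \eqref{U4},
\begin{equation}\label{contra}
\PP\{S>t_{n+1}\}\leq C\sum_{k\geq0}z^{-k}\,\PP\{Y>t_{n+k}\},\qquad n\geq1 .
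\end{equation}
We test this inequality against weights that grow slightly faster than $\sigma^{-n}$.

\emph{The weights.} For $0\leq\delta\leq1$ and $M\in[0,\infty]$ put
\[
\omega(n)=\sigma^{-n}\e^{\delta\min(n,M)},\qquad\psi(x)=1+\sum_{n\geq1}\omega(n)\PP\{t_n<x\}.
\]
Then $\sigma^{-k}\omega(n)\leq\omega(n+k)\leq\omega(n)\omega(k)$. Define $\theta_\delta\geq\gamma$ by $\alpha(\theta_\delta)=\sigma\e^{-\delta}$. With constants independent of $\delta$ and $M$, we claim that
\begin{equation}\label{psi}
\psi(x+y)\leq C_0\psi(x)\psi(y),\quad\int_0^x\psi(y)\,\mathrm dy\leq C\psi(x),\quad\psi(x)\leq C\e^{\theta_\delta x}.
\end{equation}

For the first inequality, let $x,y>0$ and $\nu=\min\{n:t_n\geq x\}$. Then $\psi(x+y)\leq\psi(x)+\psi(y)\EE\omega(\nu)$, and $\EE\omega(\nu)\leq\omega(1)\EE\omega(\nu-1)\leq(\e/\sigma)\psi(x)$.

For the second, choose $k$ and $L$ with $\sigma^{-k}\PP\{t_k\leq L\}\geq2$. Then $\psi(y+L)\geq2\psi(y)$ for all $y>0$, and $\psi$ is nondecreasing.

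For the third, it is enough to take $M=\infty$. Then $\psi(x)=\int_{[0,x)}\e^{\theta_\delta y}\mathrm dU_\delta(y)$, where $U_\delta$ is the renewal function of $A$ tilted with parameter $\theta_\delta$. We have $U_\delta(1)\leq\sum_n(\e/\sigma)^n\PP\{t_n\leq1\}$, which is finite because $\alpha(\theta)\to0$ as $\theta\to\infty$. Now apply Fact A3(a). By Fact A3(b), the same representation shows that $\psi(x)\asymp\e^{\theta_\delta x}$ when $M=\infty$.

\emph{The choice of $M$.} Let $\psi_0$ be the function for $\delta=0$. Then $\EE\psi_0(S)<\infty$. For $\delta>0$, the expectation $\EE\psi(S)$ increases continuously from $\EE\psi_0(S)$ to infinity as $M$ goes from 0 to infinity, because $\beta(\theta_\delta)=\infty$. Fix $\eta\in(0,1]$ with $\beta(\gamma)+3C_0\eta\leq b$. For each $\delta>0$ choose $M$ so that the corresponding functions $\omega_\delta$ and $\psi_\delta$ satisfy
\[
\EE\psi_\delta(S)=\EE\psi_0(S)+\eta .
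\]
The constants $C$ below do not depend on $\eta$.

As $\delta\to0$, we have $\omega_\delta(n)\to\sigma^{-n}$ for each $n$, and $\psi_\delta\to\psi_0$ uniformly on bounded sets. So, for a positive variable $H$ independent of the arrivals and with $\EE\e^{\gamma H}<\infty$, the following three quantities coincide:
\begin{align*}
\Delta(H)&:=\limsup_{\delta\to0}\EE[\psi_\delta(H)-\psi_0(H)]\\
&=\lim_{x\to\infty}\limsup_{\delta\to0}\EE[\psi_\delta(H);H>x]\\
&=\lim_{r\to\infty}\limsup_{\delta\to0}\sum_{n\geq r}\omega_\delta(n)\PP\{H>t_n\}.
\end{align*}
By construction $\Delta(S)=\eta$. Multiply \eqref{contra} by $\omega_\delta(n)$ and sum over $n\geq r$. Since $\omega_\delta(n)\geq(\sigma/\e)\omega_\delta(n+1)$ and $z^{-k}\omega_\delta(n)\leq(\sigma/z)^k\omega_\delta(n+k)$, we obtain $\Delta(S)\leq C\Delta(Y)$. By \eqref{psi},
\[
\EE[\psi_\delta(Y);Y>mx]\leq C_0^{m-1}\big(\EE[\psi_\delta(V);V>x]\big)^m .
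\]
Therefore
\begin{equation}\label{eta}
\eta\leq C\Delta(V)^m .
\end{equation}

\emph{The estimate of $\Delta(V)$.} Choose $x_0$ such that $\EE[\psi_\delta(S);S>x_0]\leq2\eta$ for all small $\delta$. Use the first inequality of \eqref{psi} to split off from $s_k$ each summand larger than $x_0$, and the third inequality for the sum of the others. Since $\theta_\delta\to\gamma$, we obtain for all small $\delta$ and all $k\geq0$
\[
\EE\psi_\delta(s_k)\leq C\big(\EE[\e^{\theta_\delta S};S\leq x_0]+2C_0\eta\big)^k\leq Cb^k .
\]
The second inequality of \eqref{psi} gives
\[
\EE[\psi_\delta(S^*);S^*>x]\leq C\,\EE[\psi_\delta(S);S>x]\leq C,\qquad x\geq0 .
\]
If $S^*+s_k>x$, then one of the $k+1$ summands exceeds $x/(k+1)$. Splitting off this summand, we find
\[
\EE[\psi_\delta(V);V>x]\leq C\sum_{k\geq0}(k+1)(zb)^k\,\EE\Big[\psi_\delta(S);\ S>\frac x{k+1}\Big].
\]
The expectations on the right are uniformly bounded and $zb<1$. Letting $\delta\to0$ and then $x\to\infty$ gives $\Delta(V)\leq C\eta$.

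By \eqref{eta}, $\eta\leq C\eta^m$ for all small $\eta>0$. This is impossible for $m\geq2$, and the proof of Theorem \ref{t3} is finished.

\section{\bf The proof of Theorem \ref{t4} and an example}
\noindent By \eqref{giant}, \eqref{tilt} and Jensen's inequality,
\[
p_{m,n}\geq c\,\sigma^n\,\tE(1+t_{m+n})^{-m\kappa}\geq c\,n^{-m\kappa}\sigma^n .
\]
For the upper bound, note that the tails of both $S$ and $S^*$ are at most $C(1+x)^{-\kappa}\e^{-\gamma x}$. If $S^*+s_k>x$, then some summand exceeds both $x/(k+1)$ and $x$ minus the sum of the others. Conditioning on the others gives
\[
\PP\{S^*+s_k>x\}\leq C(k+1)^{\kappa+1}\beta(\gamma)^k(1+x)^{-\kappa}\e^{-\gamma x}.
\]
Take $z\in(\sigma,1/\beta(\gamma))$. By \eqref{g}, $g_z(x)\leq C(1+x)^{-\kappa}\e^{-\gamma x}$. Now \eqref{U5} and \eqref{tilt} give $p_{m,n}\leq Cn^{-m\kappa}\sigma^n$, which proves the theorem.

As an example, take Poisson arrivals of rate $\varrho$ and the inverse Gaussian service density
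\[
(2\pi x^3)^{-1/2}\exp\Big(-\frac{(x-1)^2}{2x}\Big),\qquad x>0 .
\]
This is a standard example of the failure of Cram\'er's condition (Embrechts \cite{Emb}). Its mean and variance equal 1, as for the unit exponential distribution. We have $\overline B(x)\asymp x^{-3/2}\e^{-x/2}$, $\beta(1/2)=\e$ and $\alpha(1/2)=2\varrho/(1+2\varrho)$. Thus $\alpha(1/2)\beta(1/2)=1$ at the load
\[
\varrho_*=\frac1{2(\e-1)}\approx0.291 .
\]
For $\varrho_*<\varrho<1$ we have $\gamma<1/2$. Condition \eqref{C} holds, and the order of $p_{m,n}$ does not depend on $m$. At $\varrho=\varrho_*$ the tilted mean is infinite, so \eqref{same} fails for every $m\geq2$. For $\varrho<\varrho_*$,
\[
p_{m,n}\asymp n^{-3m/2}\Big(\frac{2\varrho}{1+2\varrho}\Big)^n .
\]

\section*{\bf APPENDIX}
\noindent The following standard facts are used above. Fact A1 is the monotonicity of the Kiefer--Wolfowitz recursion (compare \cite[Lemma 2]{GG}), and Fact A2 is the maximal ergodic inequality. For Facts A3 and A4 see Feller \cite[Chapters XI and XII]{Feller}.

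\medskip\noindent{\bf Fact A1.} \textit{In a first-come first-served queue with $m$ identical servers and an infinite waiting room, deleting some customers does not postpone the departure of any other customer.}

\medskip\noindent{\bf Fact A2.} \textit{If $\xi_1,\xi_2,\ldots$ are independent, identically distributed and nonnegative, then $\PP\{\xi_1+\dots+\xi_k>yk\text{ for some }k\}\leq\EE\xi_1/y$ for all $y>0$.}

\medskip\noindent{\bf Fact A3.} \textit{Consider a renewal process with positive intervals and a point at $0$, and let $U(x)$ be the expected number of points in $[0,x]$.}

(a) \textit{Any closed interval of length $y$ contains on average at most $U(y)<\infty$ points. In particular, $U$ is subadditive.}

(b) \textit{If the mean interval is finite, the probability of a point in $[x-L,x)$ tends to $1$ as $L\to\infty$, uniformly in $x>0$.}

(c) \textit{If the mean interval is infinite, then $U(x+1)-U(x)\to0$.}

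\medskip\noindent{\bf Fact A4.} \textit{Let $Z_k$ be a random walk with $Z_0=0$ and supremum $W$. If $\EE Z_1<0$, then $W$ is finite and $\PP\{W=0\}>0$. If $\EE\e^{\gamma Z_1}\leq1$ with $\gamma>0$, then $\PP\{W>x\}\leq\e^{-\gamma x}$ for all real $x$. If $Z_k\to+\infty$, then $\mu_+=\EE\min\{k:Z_k>0\}$ is finite, and by duality and Wald's identity, for $x\geq0$,}
\[
1+\sum_{k\geq1}\PP\{Z_1>0,\ldots,Z_k>0,\ Z_k\leq x\}=\frac{\EE\min\{k:Z_k>x\}}{\mu_+}.
\]

\end{document}
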